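# Bundle Selling Before the Valuation Function Can Be Estimated

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a player who repeatedly buys a bundle out of $n$ items at arbitrarily changing costs, and sells it for a noisy price. The mean price is an unknown supermodular function of fixed degree $k\ge2$. We ask how many rounds must pass before the player earns nearly as much as one who knows this function. We show that the answer is $n^{\max\{2,k-1\}}$ up to logarithmic factors, and that a polynomial time algorithm attains it. For $k\ge3$ this is smaller than the number of unknown parameters, and smaller than the $\Omega(n^k)$ sales needed to estimate the valuation. Without supermodularity, $\Omega(n^{k+1})$ rounds are necessary. Supermodularity therefore gives a statistical saving as well as a computational one.

## 1. Introduction

A trader sees the costs of $n$ items, buys some of them, and auctions what he bought as a single lot. The next day the costs change and he trades again. The lot sells for a noisy price whose mean is a fixed supermodular function, which the trader knows only through his own past sales. He would like to earn as much as a competitor who knows the function and buys the best bundle every day.

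This game is due to Vainsencher et al. (2011). Since general supermodular functions are hard to learn (Balcan & Harvey, 2011), they assume that interactions involve at most $k$ items. In their treatment the degree bound makes the valuation learnable, by leaving $O(n^k)$ parameters, and supermodularity makes it easy to optimize. They also suggest that, because the costs keep changing, steady profit may require learning the whole valuation.

We ask whether this is so. *How long does it take to trade profitably, and can that happen before the valuation can be estimated?* To our knowledge the question has not been studied. Call the number of rounds needed to bring the average regret below a small constant the *horizon*. Our results for fixed $k\ge2$ are as follows.

| Valuations of degree $k$ | Horizon | Sales needed to estimate all bundle values |
|---|---|---|
| Arbitrary | $\Omega(n^{k+1})$ | $\Omega(n^k)$ |
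| Supermodular | $\tilde\Theta(n^{\max\{2,k-1\}})$ | $\Omega(n^k)$ |
| Supermodular, interactions of one sign | $\tilde\Theta(n^2)$ | $\Omega(n^k)$ |

For comparison, Vainsencher et al. (2011) obtain regret $\tilde O(n^2T^{2/3})$ in polynomial time for $k=2$, which gives a horizon of about $n^6$. The game is also a linear contextual bandit (Auer, 2002) with $O(n^k)$ features and $2^n$ arms. The optimal rate for such problems (Li et al., 2019) corresponds to regret $\tilde O(\sqrt{n^{k+1}T})$ and a horizon of about $n^{k+1}$. Estimating an arbitrary bounded polynomial of degree $k$ uniformly from noisy queries likewise takes $\Theta(n^{k+1})$ samples (van Doornmalen et al., 2026). The first row of the table shows that no method based only on degree and boundedness can shorten this horizon. Far fewer samples suffice when error is averaged over uniformly random bundles (Feldman & Vondrák, 2015; Eskenazis & Ivanisvili, 2022), but here the costs decide which bundles matter.

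Our algorithm forecasts the marginal value of each item, and only at the bundles to which the costs lead it. It combines threshold rounding, as in Hazan & Kale (2009), with a reduction to online regression in the spirit of Foster & Rakhlin (2020). It never projects onto the supermodular functions, the step that limits Vainsencher et al. (2011) to $k=2$.

The main work lies in the regression problem. A marginal value is a monotone polynomial with about $n^{k-1}$ coefficients. For $k\geq3$ we show that it can be forecast at the rate of a norm-bounded linear model in dimension $n^{k-3}$.

Section 2 defines the problem. Section 3 gives the algorithm and its regret bound, Section 4 gives the lower bounds, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Setup

Let $E=\{1,\dots,n\}$, and let $f:2^E\to[0,1]$ be unknown, with $f(\emptyset)=0$. On round $t$ the environment announces nonnegative costs $c_t$ with $\sum_i c_t(i)\le1$. These may depend on the past. The player chooses $S_t\subseteq E$ and observes a sale price $v_t\in[0,1]$ with conditional mean $f(S_t)$. With $u_t(S)=f(S)-\sum_{i\in S}c_t(i)$, the expected regret is

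$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_{A\subseteq E}u_t(A)-u_t(S_t)\Big).$$

The $\varepsilon$-*horizon* of a class of valuations is the least $T$ for which some strategy guarantees $R_T\le\varepsilon T$ throughout the class.

We fix $k\ge2$. The letter $C$ and the constants in $O$ and $\Omega$ depend only on $k$, and a tilde hides powers of $\ln(nT)$. Running times count real arithmetic operations, with scalar and matrix exponentials computed exactly.

### 2.1. Three classes of low degree valuations

Following Vainsencher et al. (2011), write $f(S)=\sum_{U\cap S\ne\emptyset}g(U)$, where $g$ is the *interaction function*. We say that $f$ has *degree* $k$ if $g$ vanishes on sets of more than $k$ items.

Identify $S$ with the vector $x\in\{-1,1\}^n$ that equals $1$ on $S$. The indicator of $U\cap S\neq\emptyset$ is $1-\prod_{i\in U}(1-x_i)/2$. Degree $k$ therefore means that $f$ is a multilinear polynomial of degree at most $k$ in $x$, and we also evaluate such polynomials at real points.

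Let $\mathcal A_k$ be the class of all valuations of degree $k$. Let $\mathcal S_k$ be its supermodular members, and $\mathcal N_k$ those with $g(U)\le0$ whenever $|U|\ge2$. Then $\mathcal N_k\subseteq\mathcal S_k\subseteq\mathcal A_k$, and $\mathcal N_2=\mathcal S_2$ by Theorem 3 of Vainsencher et al. (2011). Their regret bound also requires each noisy realization of the valuation to have low degree. We restrict only the mean.

### 2.2. Marginal values

The marginal value of item $i$ is $m_i(S)=f(S\cup\{i\})-f(S\setminus\{i\})$. Supermodularity says that every $m_i$ is nondecreasing. We call a multilinear polynomial *$B$-monotone* if it has degree at most $k-1$, is nondecreasing on $[-1,1]^n$, and takes values in $[0,B]$ there.

**Proposition 1.** *(i) If $f\in\mathcal S_k$, then $m_i$ is $B_i$-monotone, where $B_i=m_i(E)\le1$ and $\sum_iB_i\le k^2$.*

*(ii) If $m$ is $B$-monotone, its derivatives $q_j=\partial m/\partial x_j$ lie in $[0,B]$ on $[-1,1]^n$, and $\sum_jq_j\le k^2B$ on $[-\frac12,\frac12]^n$.*

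*(iii) If $f\in\mathcal N_k$ or $f\in\mathcal S_3$, the absolute values of the coefficients of $m_i$ sum to at most $CB_i$.*

See Appendix A for the proof.

## 3. An algorithm that forecasts marginal values

The algorithm keeps one *forecaster* per item. A forecaster maintains a function $\hat m$ from bundles to $[-1,1]$, meant to track a target $m$. On each round it may receive an example, which consists of a bundle $x$ and a label in $[-1,1]$. Given the earlier rounds, the arrival of an example, and $x$, the label must have mean $m(x)$. The *error* of the forecaster is

$$V=\mathbb E\sum_{\text{examples}}(\hat m(x)-m(x))^2,$$

where $\hat m$ is the function held just before each example.

Bundles are drawn from a score vector $y$ by a noisy threshold of width $\delta$. The procedure Sample$(y)$ draws $\theta$ uniformly from $[0,1]$ and sets

$$p_i=\frac1{1+e^{(\theta-y_i)/\delta}},\qquad w_i=p_i(1-p_i).$$

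It then puts each item $i$ in $S$ independently with probability $p_i$.

**Algorithm 1** Bundle selection by marginal forecasts

> **Input:** number of rounds $T$, width $\delta\in(0,1/10]$, forecasters $\hat m_1,\dots,\hat m_n$
>
> Let $\rho=\delta\ln(1/\delta)$ and $M=\lceil n^2/\delta^4\rceil$.
>
> **for** $t=1$ **to** $T$ **do**
>
> - Observe $c_t$ and let $y^1=(\frac12,\dots,\frac12)$.
> - *A.1 (plan):* For $j=1,\dots,M$, draw $(S^j,p^j,w^j)$ from Sample$(y^j)$. Let $y_i^{j+1}$ be $y_i^j+M^{-1/2}w_i^j\big(\hat m_i(S^j\setminus\{i\})-c_t(i)\big)$, clipped to $[\rho,1-\rho]$.
> - *A.2 (play):* Draw $J$ uniformly from $\{1,\dots,M\}$. Play $S_t=S^J$ and observe $v_t$.
> - *A.3 (update):* For $i\in S_t$, with probability $1-p_i^J$ send $(S_t\setminus\{i\},\,2v_t-1)$ to forecaster $i$. For $i\notin S_t$, with probability $p_i^J$ send it $(S_t,\,1-2v_t)$.
>
> **end for**

Step A.1 makes no sales. The forecasts need not be the marginals of any set-function. Playing a random iterate of gradient ascent copes with this, as it does for expected variational inequalities (Zhang et al., 2025).

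**Theorem 2.** *Let $\kappa=\max\{2,k-1\}$. The width and the forecasters can be chosen so that each round of Algorithm 1 takes time polynomial in $n$ and $T$, and for all $f\in\mathcal S_k$ and all costs,*

$$R_T=\tilde O\big(n^{\kappa/5}\,T^{4/5}\big).$$

*For the class $\mathcal N_k$ the same holds with $\kappa=2$.*

In particular, the $\varepsilon$-horizon is $\tilde O(n^\kappa/\varepsilon^5)$.

### 3.1. Expected regret bound

The first lemma is a smoothed form of the fact that the marginal values along any ordering of the items form a core vector of a convex game (Shapley, 1971).

**Lemma 3.** *Let $f\in\mathcal S_k$ and $A\subseteq E$, and let $y^*$ equal $1-\rho$ on $A$ and $\rho$ elsewhere. For every $y\in[\rho,1-\rho]^n$, the output of* Sample$(y)$ *satisfies $\mathbb Ew_i\le\delta$ and*

$$u_t(A)-\mathbb Eu_t(S)\le\frac1\delta\sum_i(y_i^*-y_i)\,\mathbb E\big[w_i(m_i(S)-c_t(i))\big]+5(k^2+1)\rho.$$

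Step A.1 makes the sum small when $m_i$ is replaced by its forecast. What remains is the forecasting error.

**Lemma 4.** *Let $f\in\mathcal S_k$. Forecaster $i$ receives valid examples for the target $m_i$, at most $2\delta T$ of them in expectation. If $V_i$ is its error, then*

$$R_T\le C\rho T+\sqrt{T/\delta}\,\sum_i\sqrt{V_i}.$$

Both lemmas are proved in Appendix A. Standard regression already gives a useful bound. With $d$ features in $\{-1,1\}$, the Vovk–Azoury–Warmuth forecaster has squared loss within $1+d\ln(1+T)$ of that of any weight vector of norm at most $1$ (Cesa-Bianchi & Lugosi, 2006, Theorem 11.8). Using the monomials as features and clipping the forecasts gives $V_i=\tilde O(n^{k-1})$. The choice $\delta=(n^{k+1}/T)^{1/3}$ then yields $R_T=\tilde O(n^{(k+1)/3}T^{2/3})$.

For $k=2$ this improves the bound of Vainsencher et al. (2011) by a factor of $n$, but its horizon is still $n^{k+1}$. To shorten the horizon we need a forecaster that benefits from monotonicity.

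**Proposition 5.** *Let $Q\ge256n^2$ bound the expected number of examples, and let $D=n^{\max\{0,k-3\}}$. There is a polynomial time forecaster whose error on every $B$-monotone target, $B\le1$, is*

$$V=\tilde O\Big(\sqrt Q\,\big(B\sqrt D+nB^2+1/n\big)\Big).$$

*Another achieves this with $D=1$ whenever the absolute coefficients of the target sum to at most $CB$. Neither needs to know $B$.*

*Proof.* (Of Theorem 2) Take $\delta=(n^\kappa/T)^{1/5}$, so that the claim is $R_T=\tilde O(\delta T)$. If $\delta>1/10$, this holds for every strategy, since $R_T\le2T$.

Otherwise $Q=2\delta T=2n^\kappa/\delta^4\ge256n^2$. By Proposition 1, we may apply Proposition 5 to every item with $D=n^{\kappa-2}$. Since $\sum_iB_i\le k^2$ and $\sum_i\sqrt{B_i}\le k\sqrt n$,

$$\sum_i\sqrt{V_i}=\tilde O\big(\sqrt n\,(DQ)^{1/4}\big)=\tilde O\big((n^\kappa\delta T)^{1/4}\big)=\tilde O\big(\delta^{3/2}\sqrt T\big).$$

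Lemma 4 completes the proof. □

### 3.2. Forecasting a monotone polynomial

Our forecaster keeps its residuals nearly uncorrelated with a family of tests. This is defensive forecasting (Vovk et al., 2005), with a second order matrix potential of the kind used by Foster et al. (2018).

In this subsection $t=1,\dots,\tau$ indexes the examples. Example $t$ has bundle $x_t$, forecast $\hat m_t$ and residual $r_t=\text{label}-\hat m_t\in[-2,2]$.

A *test* $G$ maps bundles to symmetric $d\times d$ matrices of operator norm at most $1/4$. Let $\gamma=n/\sqrt Q\le1/16$ and $\Lambda=\ln(d+1)$. Summing over past examples, the forecaster computes

$$W=\exp\sum_t\big(r_tG(x_t)-r_t^2G(x_t)^2\big),\qquad \omega=\exp\sum_t\big(-\gamma r_t\hat m_t-\gamma^2r_t^2\hat m_t^2\big).$$

Its forecast $\hat m(x)$ is $\operatorname{tr}(WG(x))/(\gamma\omega)$, clipped to $[-1,1]$.

**Lemma 6.** *On every sequence of examples,*

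$$\sum_tr_tG(x_t)\preceq4\sum_tG(x_t)^2+\Lambda I,\tag{1}$$

$$-\sum_tr_t\hat m_t\le4\gamma\sum_t\hat m_t^2+\Lambda/\gamma.\tag{2}$$

We now choose $G$ so that (1) also bounds the correlation of the residuals with the target. Let $\eta=1/\sqrt{DQ}$ and

$$K=4\eta D\tau+\Lambda/\eta.$$

When $D=1$, we take $G(x)$ diagonal, with entries $\pm\eta\prod_{j\in U}x_j$ for all $|U|\le k-1$.

Otherwise $k\ge4$. Put $s=k-2$, so that $D=n^{s-1}$. We take $G(x)$ block diagonal, with one scalar block $\eta$ and the blocks

$$\eta x_j\begin{pmatrix}0&x^{\otimes a}(x^{\otimes b})^\top\\ x^{\otimes b}(x^{\otimes a})^\top&0\end{pmatrix}.\tag{3}$$

Here $j\in E$, and either $a=0\le b<s$, or $a,b\ge1$ and $a+b=s$. The dimension of $G$ is polynomial in $n$, and its norm is at most $\eta n^{s/2}=\sqrt{n/Q}\le1/4$.

**Lemma 7.** *Let $k\ge4$, and suppose that (1) holds for the block test. Then every $B$-monotone $m$ satisfies*

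$$\sum_tr_tm(x_t)\le C(\ln n)^{k^2}BK.$$

The blocks (3) control flattenings of the tensors $\sum_tr_tx_{tj}x_t^{\otimes s}$. A *flattening* of a tensor $Y$ is a matrix obtained by dividing its index positions into two nonempty groups. We write $\|Y\|_\flat$ for the largest operator norm of a flattening. Foster et al. (2017) use flattenings to learn polynomials whose dual norm is assumed to be small. Here we must derive the required control from monotonicity.

To do so, we regard a change of basis of each residual tensor as a perturbation of the $s$-th moments of a Gaussian vector. The derivative $q_j$ is nonnegative on the cube, so its expectation cannot fall much below zero under the perturbation. This bounds its correlation with the tensor. The argument uses the following technical lemma.

**Lemma 8.** *For each $s\ge2$ there is $\epsilon_s\in(0,1]$, independent of $n$, with the following property. Let $\zeta\sim N(0,I_n)$, and let $Y$ be a symmetric tensor of order $s$ with $\|Y\|_\flat\le\epsilon_s$. Then some random vector $X$, whose coordinates are polynomials of degree less than $s$ in $\zeta$, satisfies*

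$$\mathbb EX^{\otimes b}=\mathbb E\zeta^{\otimes b}\quad(b<s),\qquad \mathbb EX^{\otimes s}=\mathbb E\zeta^{\otimes s}+Y.$$

The link between small flattenings and nearly Gaussian behavior is well established (De & Servedio, 2014; Jones, 2026). Appendix B proves these three lemmas and Proposition 5.

## 4. Lower bounds

Our lower bounds use sale prices in $\{0,1\}$ and costs that are fixed before the game starts.

**Theorem 9.** *Let $n$ be large enough in terms of $k$, and let $T\ge1$. The worst case regret of every strategy is*

$$\begin{aligned}
&\Omega\big(\min\{T,\ n^{(k-1)/4}T^{3/4},\ n^{(k+1)/2}T^{1/2}\}\big)&&\text{on }\mathcal S_k,\text{ for }k\ge3,\\
&\Omega\big(\min\{T,\ nT^{1/2}\}\big)&&\text{on }\mathcal S_2\subseteq\mathcal N_k,\\
&\Omega\big(\min\{T,\ n^{(k+1)/2}T^{1/2}\}\big)&&\text{on }\mathcal A_k.
\end{aligned}$$

Theorems 2 and 9 give the horizons listed in the introduction, for every sufficiently small constant $\varepsilon$.

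The construction adds $N$ random rank one tensors to a fixed supermodular quadratic. Each cost function points to $k-1$ factors of one tensor. The player must find the last factor, which is a linear bandit problem on a hypercube (compare Dani et al., 2008) and takes about $n^2$ rounds. Boundedness allows $N\approx n^{k-1}$ tensors of constant size. With $N\approx n^{k-3}$, the valuation also remains supermodular.

Estimation is slower than trading, because no cost function tells the estimator where to look.

**Proposition 10.** *Suppose that a procedure chooses $T$ bundles adaptively and observes their sale prices. Suppose that for every $f\in\mathcal N_k$, with probability at least $2/3$, it then estimates all values of $f$ to within $2^{-k}/(32k)$. Then $T=\Omega(n^k)$.*

This bound uses a single hidden rank one tensor, a device familiar from polynomial bandits (Huang et al., 2021). Both results are proved in Appendix C.

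## 5. Conclusions and future work

We determined, up to logarithmic factors, how the time needed for near optimal bundle selling grows with the number of items. For degree three and above, a player can trade well against arbitrary costs long before he could estimate the valuation. Supermodularity is what makes this possible: without it the horizon is longer by a factor of at least about $n^2$.

Our bounds do not determine the dependence on the accuracy. For $k\ge3$ and $1/n\ll\varepsilon\ll1$, they place the $\varepsilon$-horizon of $\mathcal S_k$ between $n^{k-1}/\varepsilon^4$ and $n^{k-1}/\varepsilon^5$, up to logarithms. The extra factor arises because each forecaster learns from only a $\delta$ fraction of the rounds, and we do not know whether it can be removed. For very long games, the $\sqrt T$ bounds of linear bandits are smaller than ours. It would also be useful to find a forecaster with the same guarantee that avoids large matrix exponentials.

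## References

Auer, P. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 3:397–422, 2002.

Balcan, M.F. and Harvey, N.J.A. Learning submodular functions. In *STOC*, 2011.

Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Dani, V., Hayes, T.P., and Kakade, S.M. Stochastic linear optimization under bandit feedback. In *COLT*, 2008.

De, A. and Servedio, R.A. Efficient deterministic approximate counting for low-degree polynomial threshold functions. In *STOC*, 2014.

Eskenazis, A. and Ivanisvili, P. Learning low-degree functions from a logarithmic number of random queries. In *STOC*, 2022.

Feldman, V. and Vondrák, J. Tight bounds on low-degree spectral concentration of submodular and XOS functions. In *FOCS*, 2015.

Foster, D.J. and Rakhlin, A. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In *ICML*, 2020.

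Foster, D.J., Rakhlin, A., and Sridharan, K. ZigZag: A new approach to adaptive online learning. In *COLT*, 2017.

Foster, D.J., Rakhlin, A., and Sridharan, K. Online learning: Sufficient statistics and the Burkholder method. In *COLT*, 2018.

Hazan, E. and Kale, S. Beyond convexity: Online submodular minimization. In *NIPS*, 2009.

Huang, B., Huang, K., Kakade, S.M., Lee, J.D., Lei, Q., Wang, R., and Yang, J. Optimal gradient-based algorithms for non-concave bandit optimization. In *NeurIPS*, 2021.

Janson, S. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

Jones, C. Regularity lemma for Gaussian polynomials. arXiv:2610.16180, 2026.

Li, Y., Wang, Y., and Zhou, Y. Nearly minimax-optimal regret for linearly parameterized bandits. In *COLT*, 2019.

Mingo, J.A. and Speicher, R. Sharp bounds for sums associated to graphs of matrices. *Journal of Functional Analysis*, 262, 2012.

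O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Peccati, G. and Taqqu, M.S. *Wiener Chaos: Moments, Cumulants and Diagrams*. Springer, 2011.

Shapley, L.S. Cores of convex games. *International Journal of Game Theory*, 1:11–26, 1971.

Vainsencher, D., Dekel, O., and Mannor, S. Bundle selling by online estimation of valuation functions. In *ICML*, pp. 1137–1144, 2011.

van Doornmalen, J., Molina, M., Verdugo, V., and Verschae, J. Tight $L_\infty$ sample complexity for low-degree and sparse Boolean polynomials. arXiv:2606.17319, 2026.

Vovk, V., Takemura, A., and Shafer, G. Defensive forecasting. In *AISTATS*, 2005.

Zhang, B.H., Anagnostides, I., Tewolde, E., Berker, R.E., Farina, G., Conitzer, V., and Sandholm, T. Expected variational inequalities. In *ICML*, 2025.

Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

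## A. Proofs of regret results

*Proof.* (Of Proposition 1) We use Markov's polynomial inequality: a polynomial of degree at most $k$ with values in $[0,B]$ on an interval of length one has derivative at most $k^2B$ there.

(i) We have $m_i(\emptyset)=f(\{i\})\ge0$. Bounds and monotonicity pass from the vertices to the solid cube by multilinearity. Now include each item independently with probability $p$. The expected value of $f$ is a polynomial in $p$ of degree at most $k$, and its derivative at $p=1$ is $\sum_iB_i$.

(ii) The derivative $q_j$ is half the increase of $m$ when $x_j$ goes from $-1$ to $1$. For the sum, apply Markov's inequality to $\lambda\mapsto m(x+\lambda\mathbf 1)$ on $[-\frac12,\frac12]$.

(iii) If $f\in\mathcal S_3$, each derivative $q_j$ of $m_i$ is affine and nonnegative on the cube. Its absolute coefficients therefore sum to at most $2q_j(0)$, and (ii) applies. If $f\in\mathcal N_k$, then

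$$m_i(S)=B_i-\sum_{U\ni i,\ |U|\ge2}|g(U)|\prod_{j\in U\setminus\{i\}}\frac{1-x_j}2.$$

The absolute coefficients of each product sum to $1$. The weights $|g(U)|$ sum to at most $B_i$, because $m_i(\emptyset)\ge0$. □

*Proof.* (Of Lemma 3) Let $\tilde y=y+\delta Z$, where the $Z_i$ are independent standard logistic variables. Then Sample$(y)$ can be realized as $S=\{i:\tilde y_i>\theta\}$, and $\tilde y_i$ has density $w_i/\delta$ at $\theta$. This gives $\mathbb Ew_i\le\delta$. Let

$$d_i=m_i(\{j:\tilde y_j>\tilde y_i\})-c_t(i),\qquad\text{so that}\quad|d_i|\le B_i+c_t(i).$$

Adding items in decreasing order of $\tilde y$ gives $u_t(S)=\sum_{i\in S}d_i$. Since the marginals are nondecreasing, it also gives $u_t(A)\le\sum_{i\in A}d_i$. Let $\bar y_i$ be $\tilde y_i$ clipped to $[0,1]$. Averaging over $\theta$,

$$u_t(A)-\mathbb Eu_t(S)\le\sum_i\mathbb E\big[d_i(\mathbf 1_{i\in A}-\bar y_i)\big].$$

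We make three replacements in term $i$, and measure their effect in multiples of $B_i+c_t(i)$.

- Replacing $\mathbf 1_{i\in A}$ by $y_i^*$ costs at most $\rho$.
- Replacing $\bar y_i$ by $y_i$ costs at most $\delta\,\mathbb E|Z_i|\le2\delta$.
- Replacing $d_i$ by $d_i\mathbf 1_{\tilde y_i\in[0,1]}$ costs at most $\Pr(|Z_i|>\rho/\delta)\le2\delta$.

The total cost is at most $5(k^2+1)\rho$. Finally, conditioning on $\tilde y_i$ gives

$$\mathbb E\big[d_i\mathbf 1_{\tilde y_i\in[0,1]}\big]=\delta^{-1}\,\mathbb E\big[w_i(m_i(S)-c_t(i))\big].\qquad\square$$

*Proof.* (Of Lemma 4) Condition on the past, on $c_t$, on $p^J$ and on $S_t\setminus\{i\}$. An example is sent with $i\in S_t$ with probability $w_i^J$, and with $i\notin S_t$ with the same probability. Given that one is sent, its label therefore has mean

$$\tfrac12\big(2f(S_t\cup\{i\})-1\big)+\tfrac12\big(1-2f(S_t\setminus\{i\})\big)=m_i(S_t).$$

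If $I_{ti}$ indicates that an example is sent, then $\mathbb EI_{ti}=2\mathbb Ew_i^J\le2\delta$.

Let $A$ be optimal on round $t$. Projected gradient ascent on an interval of length at most $1$, with gradients in $[-1,1]$ and step $M^{-1/2}$, has regret at most $\sqrt M$ on every sequence (Zinkevich, 2003). Hence, for every $i$,

$$\sum_{j=1}^M(y_i^*-y_i^j)\,w_i^j\big(\hat m_i(S^j\setminus\{i\})-c_t(i)\big)\le\sqrt M.$$

Let $e_{ti}=|m_i(S_t)-\hat m_i(S_t\setminus\{i\})|$. Apply Lemma 3 at each $y^j$ and average over $j$. The expected regret of round $t$ is at most

$$5(k^2+1)\rho+\frac n{\delta\sqrt M}+\frac1\delta\sum_i\mathbb E[w_i^Je_{ti}]\ \le\ C\rho+\frac1{2\delta}\sum_i\mathbb E[I_{ti}e_{ti}].$$

By Cauchy–Schwarz, $\sum_t\mathbb E[I_{ti}e_{ti}]\le\sqrt{2\delta TV_i}$, and the lemma follows. □

## B. Proofs of forecasting results

*Proof.* (Of Lemma 6) We use $e^{z-z^2}\le1+z$ for $|z|\le\frac12$, and the Golden–Thompson inequality $\operatorname{tr}e^{H+H'}\le\operatorname{tr}(e^He^{H'})$. Together they show that example $t$ increases $\operatorname{tr}W+\omega$ by at most

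$$r_t\big(\operatorname{tr}(WG(x_t))-\gamma\omega\hat m_t\big).$$

If the forecast was not clipped, the bracket is zero. If it was clipped to $1$, the bracket is nonnegative and $r_t\le0$. Clipping to $-1$ is symmetric.

Thus $\operatorname{tr}W+\omega$ never exceeds its initial value $d+1$. It follows that $\ln W\preceq\Lambda I$ and $\ln\omega\le\Lambda$. Since $r_t^2\le4$, these give (1) and (2). □

*Proof.* (Of Lemma 8) For a symmetric tensor $A$ of order $r\geq1$, let

$$\mathcal I(A)=\sum_{i_1,\dots,i_r}A_{i_1\dots i_r}\,{:}\zeta_{i_1}\cdots\zeta_{i_r}{:}$$

where the colons denote the Wick product. We use the diagram formula (Peccati & Taqqu, 2011, Section 7.3). It expresses the joint cumulant of $\mathcal I(A_1),\dots,\mathcal I(A_b)$ as a sum of complete contractions of $A_1,\dots,A_b$. There is one term for each perfect matching of the index positions that never matches a tensor to itself and that connects all $b$ tensors.

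Consider tuples $H=(H_2,\dots,H_s)$, where $H_r$ is symmetric of order $r$, with the norm $\|H\|=\max_r\|H_r\|_\flat$. Define the centered vector

$$X_i=\zeta_i+\sum_{r=2}^s\frac1{r!}\,\mathcal I\big(H_r(i,\cdot)\big).$$

For $2\le b\le s$, its cumulant tensor $\operatorname{cum}_b(X)$ is a sum of connected tensor networks on $b$ vertices. Their number is bounded in terms of $s$. Each vertex carries either the identity matrix or some $H_r/r!$, and has exactly one free index.

*Norm of a network.* We claim that $\|\cdot\|_\flat$ of such a network is at most the product of the norms of its vertices. The argument follows the input-output method of Mingo & Speicher (2012).

A flattening divides the vertices into inputs and outputs, according to their free indices. List the inputs first, in decreasing graph distance from the set of outputs. Then list the outputs, in increasing distance from the set of inputs. Direct every edge forward in this list.

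Each input has a later neighbor and each output has an earlier one. Counting free indices, every vertex therefore has both an incoming and an outgoing index. The flattening of the network is then a composition of flattenings of its vertices, each tensored with an identity. This proves the claim.

*Linearization.* A connected network made only of identities exists only for $b=2$, where it contributes $I$. A connected network with exactly one vertex $H_r/r!$ is a star, so $r=b$. There are $b\,(b-1)!$ such stars, and together they contribute $H_b$. All other networks have at least two vertices taken from $H$. For $\|H\|\le1$ we thus have

$$\big(\operatorname{cum}_2(X)-I,\operatorname{cum}_3(X),\dots,\operatorname{cum}_s(X)\big)=H+\Psi(H),$$

where $\Psi$ is continuous and $\|\Psi(H)\|\le C_s\|H\|^2$ for some $C_s\ge1$.

Take $\epsilon_s=1/(4C_s)$. The map $H\mapsto(0,\dots,0,Y)-\Psi(H)$ sends the ball of radius $2\epsilon_s$ into itself, so it has a fixed point by Brouwer's theorem. At that point the cumulants of $X$ and $\zeta$ agree below order $s$ and differ by $Y$ at order $s$. By the moment-cumulant formula, the same holds for their moments. □

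*Proof.* (Of Lemma 7) We may assume $\tau\ge1$. Let $q_j^{(b)}$ be the homogeneous part of degree $b$ of $q_j=\partial m/\partial x_j$, and put

$$\Theta_{j,b}=\sum_tr_tx_{tj}\,q_j^{(b)}(x_t).$$

Euler's identity for homogeneous polynomials gives

$$\sum_tr_tm(x_t)=m(0)\sum_tr_t+\sum_{b=0}^s\frac1{b+1}\sum_j\Theta_{j,b}.\tag{4}$$

The square of the block (3) is

$$\eta^2\operatorname{diag}\big(n^b(xx^\top)^{\otimes a},\ n^a(xx^\top)^{\otimes b}\big).\tag{5}$$

*Lower degrees.* The scalar block gives $\sum_tr_t\le K$, so the first term of (4) is at most $BK$. For $a=0$ and $b<s$, the matrix (5) is at most $\eta^2DI$. Hence (1) gives $\|\sum_tr_tx_{tj}x_t^{\otimes b}\|_2\le K$.

A polynomial $q$ of degree at most $s$ satisfies $\|q\|_2\le e^s\|q\|_1$ under the uniform measure on $\{-1,1\}^n$ (O'Donnell, 2014, Theorem 9.22). Since $q_j\ge0$, we have $\|q_j\|_1=q_j(0)$. Parseval, Cauchy–Schwarz and Proposition 1(ii) now give, for $b<s$,

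$$\sum_j\Theta_{j,b}\le Ke^s\sum_jq_j(0)\le CBK.$$

*A change of basis.* Let $\Sigma=I+\tau^{-1}\sum_tx_tx_t^\top$ and $z_t=\Sigma^{-1/2}x_t$. Then $\Sigma_{ii}=2$, $\|z_t\|^2\le n$ and $\sum_tz_tz_t^\top\preceq\tau I$. Consequently, for $a\ge1$,

$$\sum_t(z_tz_t^\top)^{\otimes a}\preceq n^{a-1}\sum_tz_tz_t^\top\otimes I\preceq n^{a-1}\tau I.$$

Let $Y_j=\sum_tr_tx_{tj}z_t^{\otimes s}$. Fix $a,b\ge1$ with $a+b=s$, and unit vectors $\phi\in(\mathbb R^n)^{\otimes a}$ and $\psi\in(\mathbb R^n)^{\otimes b}$. Evaluate the corresponding block of (1) at the vector $\big((\Sigma^{-1/2})^{\otimes a}\phi,\ (\Sigma^{-1/2})^{\otimes b}\psi\big)$, whose squared norm is at most $2$. Using (5), we get

$$2\eta\langle Y_j,\phi\otimes\psi\rangle\le8\eta^2n^{s-1}\tau+2\Lambda.$$

Thus $\|Y_j\|_\flat\le K$. Let $X_j$ be the vector given by Lemma 8 for the tensor $-\epsilon_sY_j/K$, and let $X_0=\zeta$.

*Shrinking into the cube.* Put $p=\lceil(s+2)\ln(2n)\rceil$, $L=4e\,p^{s/2}$, and $\xi_j=\Sigma^{1/2}X_j/L$ for $0\le j\le n$. Since $\mathbb EX_jX_j^\top\preceq2I$, each coordinate of $\Sigma^{1/2}X_j$ has second moment at most $4$.

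A Gaussian polynomial $P$ of degree at most $s$ satisfies $\|P\|_p\le p^{s/2}\|P\|_2$ (Janson, 1997, Chapter 5). For any $\xi$ among the $\xi_j$, the variable $\mu=2\|\xi\|_\infty$ therefore satisfies

$$\mathbb E\mu^p\le ne^{-p}\le(2n)^{-s-1}.$$

Each derivative $q$ of $m$ has at most $(2n)^s$ coefficients, all at most $B$ in absolute value. So $|q(\xi)|\le B(2n)^s\mu^p$ when $\mu>1$, and this event contributes at most $B/n$ to $\mathbb E|q(\xi)|$. When $\mu\le1$, Proposition 1(ii) applies at $\xi$. We conclude that

$$\mathbb Eq_j(\xi_j)\ge-B/n,\qquad\sum_j\mathbb Eq_j(\xi_0)\le(k^2+1)B.\tag{6}$$

*The top degree.* The moments of $X_j$ and $X_0$ agree below order $s$, and differ by $-\epsilon_sY_j/K$ at order $s$. Since $\Sigma^{1/2}z_t=x_t$,

$$\mathbb Eq_j(\xi_j)=\mathbb Eq_j(\xi_0)-\frac{\epsilon_s}{KL^s}\,\Theta_{j,s}.$$

Summing over $j$ and using (6) gives $\sum_j\Theta_{j,s}\le(k^2+2)BKL^s/\epsilon_s$. As $L^s\le C(\ln n)^{k^2}$, this bounds the last term of (4). □

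*Proof.* (Of Proposition 5) For the diagonal test, (1) says that $|\sum_tr_t\prod_{j\in U}x_{tj}|\le K$ for all $|U|\le k-1$. Hence $\sum_tr_tm(x_t)\le CBK$ whenever the absolute coefficients of $m$ sum to at most $CB$. By the proof of Proposition 1(iii), this covers every $B$-monotone target when $k\le3$. For $k\ge4$ we use the block test and Lemma 7. Since $\mathbb EK\le(4+\Lambda)\sqrt{DQ}$, in all cases

$$\mathbb E\sum_tr_tm(x_t)=\tilde O\big(B\sqrt{DQ}\big).$$

The residual $r_t$ has conditional mean $m(x_t)-\hat m_t$, so $V=\mathbb E\sum_tr_t(m(x_t)-\hat m_t)$. By (2) and the inequality $\hat m_t^2\le2(\hat m_t-m(x_t))^2+2B^2$,

$$V\le\tilde O\big(B\sqrt{DQ}\big)+8\gamma V+8\gamma B^2Q+\Lambda/\gamma.$$

Rearranging, with $\gamma=n/\sqrt Q\le1/16$, gives the result. □

## C. Proofs of lower bounds

We begin with a net estimate for random tensors.

**Lemma 11.** *Let $1\le r\le k$, and let $a_\nu^j$ ($\nu\le N$, $j\le r$) be independent and uniform in $\{-1,1\}^\ell$. For vectors $\phi^1,\dots,\phi^r$, put $F_\nu=\prod_{j\le r}\big(\langle a_\nu^j,\phi^j\rangle/\sqrt\ell\big)$. Each of the following holds, for all unit vectors simultaneously, with probability at least $1-2e^{-\ell}$:*

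$$\text{(a)}\ \ \sum_\nu F_\nu^2\le C(1+N\ell^{-r}),\qquad\text{(b)}\ \ \Big|\sum_\nu F_\nu\Big|\le C\sqrt{1+N\ell^{1-r}}.$$

*Proof.* Both statements bound the norm of a multilinear map. This norm is at most twice the maximum over a $\frac1{2r}$-net in each argument, which involves at most $(1+4r)^{r\ell}$ tuples. Fix one tuple.

Each factor of $F_\nu$ is at most $1$ in absolute value and has second moment $1/\ell$. By Khintchine's inequality, its $2p$-th moment is at most $2^pp!\,\ell^{-p}$. Hence $\mathbb EF_\nu^{2p}\le\ell^{1-r}2^pp!\,\ell^{-p}$ for $p\ge1$, and $\mathbb Ee^{\ell F_\nu^2/4}\le1+\ell^{1-r}$. It follows that

$$\Pr\Big(\sum_\nu F_\nu^2>4N\ell^{-r}+C\Big)\le e^{-C\ell/4}.$$

A union bound proves (a), with failure probability at most $e^{-\ell}$.

For (b), condition on the first $r-1$ factors, and assume that they satisfy (a). For $r=1$ this assumption is trivially true. Then $\sum_\nu F_\nu$ is a weighted sum of independent signs with variance at most $C(1+N\ell^{1-r})/\ell$. Hoeffding's inequality and the same union bound finish the proof. □

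*Proof.* (Of Theorem 9) Let $\ell=\lfloor n/(2k)\rfloor$. Form groups $E_1,\dots,E_k$, each consisting of $\ell$ pairs of items. Leftover items have no cost or value, and we ignore them.

For a bundle $S$, define $z^j\in\{-1,0,1\}^\ell$ as follows: $z^j_i$ is the indicator of the first item of pair $i$ of $E_j$, minus the indicator of the second. Let $\lambda_j=|S\cap E_j|/(2\ell)$ and $\bar\lambda=\frac1k\sum_j\lambda_j$. Then $\|z^j\|^2/\ell\le\min\{1,2k\bar\lambda\}$.

*Parameters.* Let $N_*=\min\{T/\ell^2,\ \ell^{k-1}/64\}$, and set

$$N_0=\begin{cases}\min\{N_*,\sqrt{T\ell^{k-5}}\}&\text{for }\mathcal S_k,\ k\ge3,\\ \min\{N_*,1\}&\text{for }\mathcal S_2,\\ N_*&\text{for }\mathcal A_k.\end{cases}$$

Let $N=\lceil N_0\rceil$ and $\alpha=\epsilon\,\ell\sqrt{N_0/T}\le\epsilon$, where $\epsilon>0$ is small in terms of $k$. We will show that the regret is at least $\alpha T/2=\frac\epsilon2\ell\sqrt{N_0T}$, which gives all three bounds.

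*The valuation.* Draw $a_\nu^j\in\{-1,1\}^\ell$ independently and uniformly, for $\nu\le N$ and $j\le k$. Let $f=f_0+\alpha h$, where

$$f_0=\frac{\bar\lambda}4+\frac1{8k^2}\sum_{j<j'}\lambda_j\lambda_{j'},\qquad h=\sum_\nu\psi_\nu\,\frac{\langle a_\nu^k,z^k\rangle}\ell,\qquad\psi_\nu=\prod_{j<k}\frac{\langle a_\nu^j,z^j\rangle}\ell.$$

Since $N\le\ell^{k-1}$, Lemma 11 shows that two things hold with probability $1-o(1)$. First, $h$ has norm at most $C$ as a multilinear form in the vectors $z^j/\sqrt\ell$. Second, for all $S$,

$$|h|\le C\bar\lambda,\qquad\sum_\nu\psi_\nu^2\le C\bar\lambda.\tag{7}$$

For small $\epsilon$ we then have $\bar\lambda/8\le f\le1/2$, and $f\in\mathcal A_k$.

In the supermodular cases we must also check that all second differences of $f$ are nonnegative. They vanish for two items of the same group. For items in different groups, the second difference of $f_0$ is $1/(32k^2\ell^2)$.

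If $k=2$ and $N=1$, the second difference of $h$ is $\pm\ell^{-2}$. If $k\ge3$, it is $\ell^{-2}$ times a sum of the form in Lemma 11(b) with $r=k-2$, because the two extra signs in each term can be absorbed into a remaining factor. A union bound over pairs of items shows that, with probability $1-o(1)$, all these differences are at most $C\ell^{-2}\sqrt{1+N\ell^{3-k}}$ in absolute value. Moreover,

$$\alpha^2N\le\epsilon^2+\epsilon^2\ell^2N_0^2/T\le2\epsilon^2\ell^{k-3}.$$

In both cases the second differences of $\alpha h$ are at most $C\epsilon/\ell^2$ in absolute value, so $f$ is supermodular for small $\epsilon$.

Let $\mathcal G$ be the event that all the required bounds hold. Its probability tends to $1$ as $n\to\infty$, uniformly in $T$. On $\mathcal G$, sales are Bernoulli with mean $f$. To define the process off $\mathcal G$, let them be Bernoulli with mean $f_0$ there.

*The costs.* The rounds cycle through $\nu=1,\dots,N$. As $N\le T$, each value occurs at most $2T/N$ times. Let $P_\nu$ contain one item from each pair in $E_1,\dots,E_{k-1}$, chosen so that $z^j=a_\nu^j$. Put

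$$\pi=\frac1{2\ell}\Big(\frac1{4k}+\frac{k-1}{16k^2}\Big).$$

On a round with index $\nu$, items of $E_k$ cost $\pi$, items of $P_\nu$ cost $\pi-\frac1{8k\ell}$, and the others cost $\pi+\frac1{8k\ell}$. These costs are nonnegative and sum to less than $1$. They do not depend on the vectors $a^k_1,\dots,a^k_N$.

*The regret of one round.* Let $S^\circ=P_\nu\cup(S\cap E_k)$ and $\Delta=|S\triangle S^\circ|/(2\ell)$. Up to an additive constant, $f_0(S)$ minus the cost of $S$ equals

$$-\frac\Delta{4k}+\frac1{8k^2}\sum_{j<j'}\big(\lambda_j-\tfrac12\big)\big(\lambda_{j'}-\tfrac12\big).$$

Since $\sum_{j<k}|\lambda_j-\frac12|\le\Delta$, this is at most $-\Delta/(8k)$, and it is zero when $\Delta=0$. On $\mathcal G$, multilinearity gives $|h(S)-h(S^\circ)|\le C\sqrt\Delta$. Therefore

$$u_t(S)\le u_t(S^\circ)+C\alpha\sqrt\Delta-\frac\Delta{8k}\le u_t(S^\circ)+C\alpha^2.$$

Next, $h(S^\circ)=\langle a_\nu^k+e_\nu,z^k\rangle/\ell$, where $e_\nu=\sum_{\nu'\ne\nu}\psi_{\nu'}(P_\nu)\,a_{\nu'}^k$. Each coordinate of $e_\nu$ has second moment $(N-1)\ell^{1-k}\le1/64$, so $\mathbb E\|e_\nu\|_1/\ell\le1/8$.

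Let $\chi_t=\langle a_\nu^k,z^k(S_t)\rangle/\ell$. Compare $S_t$ with the bundle for which $z^j=a_\nu^j$ for all $j\le k$. On $\mathcal G$, the regret of the round is at least

$$\alpha\big(1-\chi_t-2\|e_\nu\|_1/\ell-C\alpha\big).\tag{8}$$

*The information in the sales.* We use Assouad's method. Let $\mathbb P_a$ be the law of the game given all the signs $a$, and let $a'$ be $a$ with coordinate $i$ of $a_\nu^k$ flipped. The flip changes $f(S)$ by at most $2\alpha|\psi_\nu(S)|/\ell$.

The divergence between Bernoulli laws with means $p,p'$ is at most $(p-p')^2/(p'(1-p'))$. If $a,a'\in\mathcal G$, the chain rule therefore gives

$$\mathrm{KL}(\mathbb P_a\|\mathbb P_{a'})\le J_\nu(a):=\frac{64\alpha^2}{\ell^2}\,\mathbb E_a\sum_t\frac{\psi_\nu(S_t)^2}{\bar\lambda(S_t)},$$

where $0/0=0$. By (7), $\sum_\nu J_\nu(a)\le C\alpha^2T/\ell^2\le C\epsilon^2N$ on $\mathcal G$.

Pairing $a$ with $a'$ shows that $\mathbb E[a_{\nu i}^k\,z_i^k(S_t)]$ is at most the expected total variation distance between $\mathbb P_a$ and $\mathbb P_{a'}$. Pinsker's and Jensen's inequalities then give, for a round with index $\nu$,

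$$\mathbb E\chi_t\le2\Pr(\mathcal G^c)+\sqrt{\mathbb E[\mathbf 1_{\mathcal G}J_\nu]}.$$

Averaging over the rounds yields $\frac1T\sum_t\mathbb E\chi_t\le2\Pr(\mathcal G^c)+C\epsilon$. By (8),

$$\mathbb E[\mathbf 1_{\mathcal G}R_T]\ge\alpha T\Big(1-\tfrac14-4\Pr(\mathcal G^c)-C\epsilon\Big)\ge\frac{\alpha T}2$$

for small $\epsilon$ and large $n$. Some $a\in\mathcal G$ attains this bound. □

*Proof.* (Of Proposition 10) Form $k$ groups of $\ell=\lfloor n/k\rfloor$ items, and ignore the rest. Let $U$ range over the sets with exactly one item in each group. For signs $\sigma_i$, put $\sigma_U=\prod_{i\in U}\sigma_i$ and

$$f_\sigma(S)=\frac1{8k}\Big(\frac{3|S|}\ell-\frac1{\ell^k}\sum_{U\cap S\ne\emptyset}(1+\sigma_U)\Big).$$

Define $f_*$ in the same way, with $0$ in place of $\sigma_U$. At most $|S|\ell^{k-1}$ of the sets $U$ meet $S$. All these functions therefore lie between $|S|/(8k\ell)$ and $3/8$, and belong to $\mathcal N_k$.

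For uniformly random $\sigma$ the variables $\sigma_U$ are orthonormal, so

$$\mathbb E_\sigma\big(f_\sigma(S)-f_*(S)\big)^2\le\frac{|S|}{64k^2\ell^{k+1}}.$$

With Bernoulli sales, the chain rule gives $\mathbb E_\sigma\mathrm{KL}(\mathbb P_*\|\mathbb P_\sigma)\le T/\ell^k$.

Let $\bar\sigma_j$ be the mean sign in group $j$. At the bundle $S=\{i:\sigma_i=-1\}$,

$$8k\big(f_\sigma(S)-f_*(S)\big)=\prod_j\frac{1+\bar\sigma_j}2-\prod_j\bar\sigma_j,$$

which tends to $2^{-k}$ in probability. For large $n$ there is thus a $\sigma$ with

$$\|f_\sigma-f_*\|_\infty>\frac{2^{-k}}{16k}\qquad\text{and}\qquad\mathrm{KL}(\mathbb P_*\|\mathbb P_\sigma)\le\frac{2T}{\ell^k}.$$

No estimate is accurate for both valuations, so the two laws must be at total variation distance at least $1/3$. Pinsker's inequality gives $T\ge\ell^k/9$. □
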